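# The Size of Supergeo Pairs: A Doubly Exponential Law for Pareto Geos

Claude

*Autonomous unpublished manuscript*

## Abstract

Supergeo design divides $N$ geographic units into groups of at most $u$ units and splits each group into two sides of nearly equal total size. We ask how the optimal loss depends on $u$ when the sizes are i.i.d. Pareto with index $\alpha$. For $\alpha\ge1$, the loss on the scale of the largest unit is $\exp(-(W+o(1))(1+\alpha)^u)$, where $0<W<\infty$ is a random constant. This holds as $u\to\infty$, provided that $u$ stays a large enough constant below $\log_{1+\alpha}\log N$. For $\alpha<1$ the same law holds with probability strictly between 0 and 1. Where it holds, a near-linear-time greedy algorithm does as well as the optimal design if it is allowed a bounded number of extra units per group. Finally, for fixed $u$ and $N$ at least a suitable power of $t$, trimming $t$ units gives optimal loss $t^{1-2(1+\alpha)^{u-1}/\alpha+o(1)}$. At the Zipf index $\alpha=1$, the exponent is $-3$ for matched pairs and $-15$ for groups of four.

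## 1 Introduction

Advertisers often measure the effect of a campaign by randomizing it across geographic regions, or *geos*. These regions are very unequal. City populations roughly follow Zipf's law (Gabaix, 1999), so the largest geos often have no comparable partner. One remedy is to trim them (Chen et al., 2021; Chen and Au, 2022), which changes the population being studied. Another is the *supergeo design* of Chen et al. (2023), in which each side of a matched pair may be a sum of several geos.

Chen et al. (2023) cap the number of geos in a supergeo pair at $u$. They prove that the design problem is NP-hard, solve it by mixed-integer programming, and examine the effect of $u$ by simulation. Shaw (2025) gives a faster two-stage heuristic. To our knowledge, there is no theory for the following question: *when geo sizes follow a power law, what does one more geo per pair buy?*

**Unit fractions.** The mechanism behind our answer is that of the greedy expansion into unit fractions, whose error is roughly squared by each new term (Sylvester, 1880). Fraser et al. (2018) bound the Minkowski dimension of the set of $m$-term sums of unit fractions. Chen, Jiang and Wu (2025) determine it, and also treat other power sequences. In effect, these results describe the approximation of one target by a fixed number of positive terms. The classical analysis of random number partitioning (Karmarkar et al., 1986) covers a single pair of unrestricted size, with light tails.

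A design raises three further difficulties. A lower bound must allow cancellation among an unbounded number of terms. Many groups compete for the same geos, and every geo must be used. Finally, the optimal designs for $u$ and $u+1$ need not be related. Even for one target, best underapproximations by unit fractions are almost never eventually greedy (Kovač, 2024).

**Contributions.** For i.i.d. Pareto sizes with index $\alpha$, and for $N$ large enough in terms of the other parameters, we prove the following.

- For $\alpha\ge1$, increasing a large cap $u$ by one raises the normalized optimal loss to the power $1+\alpha+o(1)$.
- For $\alpha<1$, either the same law holds or the loss approaches a positive limit at rate $u^{1-1/\alpha}$. Both cases have positive probability.
- When the first law holds, a greedy algorithm with cap $u+O(1)$ is at least as good as exact optimization with cap $u$.
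- For every fixed $u$, we find the exact exponent at which trimming reduces the loss.

**Structure of the paper.** Section 2 gives the model and the main theorem. Section 3 describes the algorithm, and Section 4 compares supergeos with trimming. Section 5 lists open questions. The proofs are in the appendices.

## 2 Model

**Assumption 1 (Pareto sizes).** *The matching variables $Z_1,\dots,Z_N$ are i.i.d. with $\Pr[Z_g>z]=z^{-\alpha}$ for $z\ge1$, where $\alpha>0$ is fixed.*

We use a standard representation that puts all $N$ on one probability space. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and set

$$x_k:=\Gamma_k^{-1/\alpha},\qquad \rho:=1+\alpha.$$

The sorted sample has the law of $\Gamma_{N+1}^{1/\alpha}(x_1,\dots,x_N)$. We drop the common factor, say that geo $k$ has size $x_k$, and identify a geo with its size. Losses in the original units are larger by the factor $\Gamma_{N+1}^{2/\alpha}\sim N^{2/\alpha}$.

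**Designs and loss.** A *group* is a finite set $G$ of at least two geos. Its imbalance is

$$d(G):=\min_{\varepsilon\in\{\pm1\}^G}\Big|\sum_{k\in G}\varepsilon_kx_k\Big|.$$

The minimum is attained with both signs present, so it describes a supergeo pair. A *design with cap $u$* partitions $\{1,\dots,N\}$ into groups of at most $u$ geos. Its loss is $\sum_Gd(G)^2$. In the homogeneous-effects model of Chen et al. (2023), this is proportional to the variance of the empirical estimator.

Let $L_u(N)$ be the least loss with cap $u$. Write $d_N:=d(\{1,\dots,N\})$ for the imbalance of a single unrestricted pair.

**Constants.** The letters $c,C$ denote positive finite quantities that may change from line to line. They may depend on $\alpha$ and on the sequence $(x_k)$, but on nothing else unless stated. The same applies to $O(\cdot)$, to $o(1)$, and to the words "large" and "small".

**Theorem 2 (Size law).** *Almost surely $D:=\lim_Nd_N$ exists, and the following hold.*

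*(a) If $D=0$, there is $W\in(0,\infty)$, depending only on $\alpha$ and $(x_k)$, such that*

$$L_u(N)=\exp\big(-(W+o(1))\rho^u\big)$$

*as $u\to\infty$, uniformly over $N\ge\exp(C\rho^u)$.*

*(b) If $D>0$, then $cu^{1-1/\alpha}\le L_u(N)-D^2\le Cu^{1-1/\alpha}$ for all $N\ge u\ge C$.*

*Moreover, $\Pr[D=0]=1$ if $\alpha\ge1$, and $0<\Pr[D=0]<1$ if $\alpha<1$.*

The base $\rho$ has a simple origin. Geos of size near $y$ are spaced about $y^\rho$ apart, so one well-chosen geo reduces an imbalance $y$ to about $y^\rho$. The theorem says that no way of forming the groups improves on this base, and that competition between groups does not worsen it.

**The range of $N$.** Some restriction is needed in (a). Given the other geos, $x_1$ has density at most $\alpha/x_2$, and it can be matched against at most $(2N)^u$ signed sums. The Borel–Cantelli lemma gives $L_u(N)\ge N^{-8u}$ for all but finitely many pairs $N,u\ge2$. So the formula fails once $\rho^u$ is much larger than $u\log N$.

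**The role of randomness.** The law fails for the exact Zipf sizes $1/k$. The positive integers are partitioned by the sets $\{n,2n,3n,6n\}$, where $n$ ranges over the integers in which 2 and 3 have even exponents. Each set is perfectly balanced, because $1=\frac12+\frac13+\frac16$. Keep the sets contained in $\{1,\dots,N\}$. The other geos are smaller than $6/N$, and pairing them consecutively, with one triple if needed, gives loss $O(N^{-2})$ already for $u=4$.

## 3 Algorithm

Each group in the algorithm carries a split into two sides. Its *residual* $r$ is the absolute difference of their totals, so $d(G)\le r$. A geo among $1,\dots,N$ is *free* if it has not yet been placed or trimmed.

**Filling a group.** While the group has fewer than $u$ members and $r>2x_N$, take the largest free geo that has even index and is smaller than $r$, and add it to the lighter side. Stop if there is none. A geo added in this way is a *helper*. Using only even indices as helpers keeps the remaining geos closely spaced.

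**Completing a design.** The input is a collection of disjoint split groups, called *seeds*.

1. Fill the seeds in turn.
2. While at least two geos are free, open a group with the two largest on opposite sides, and fill it. These two geos are its *openers*.
3. If one geo remains, add it to the lighter side of the last opened group.

The *greedy algorithm* runs this completion once for each $2\le M\le\min(u,N)$, starting from the single seed $\{1,\dots,M\}$ with its optimal split. It returns the best result that respects the cap. This takes $O(2^u+uN\log N)$ arithmetic operations, which is $N(\log N)^{O(1)}$ when $u=O(\log\log N)$.

**Theorem 3 (Greedy design).** *Almost surely on the event $D=0$, the following hold.*

*(a) Every design with cap $u$ has loss at least $\exp(-C\rho^u)$. For $u,N\ge C$, the greedy algorithm returns a design with loss at most $\exp(-c\rho^u)+Cx_N$.*

*(b) There is an integer $C'$ such that, for all $u\ge2$ and $N\ge\exp(C'\rho^u)$, the greedy algorithm with cap $u+C'$ has loss at most $L_u(N)$.*

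*(c) The least cap for which some design has $d(G)\le2x_N$ in every group is $\log_\rho\log N+O(1)$.*

Part (c) gives the group size needed to balance every pair, including the one with the largest geo, to within twice the size of the smallest geo.

## 4 Comparison with trimming

Let $L_{u,t}(N)$ be the least loss with cap $u$ when up to $t$ geos, chosen freely, may be left out.

**Theorem 4 (Trimming law).** *Fix $\alpha>0$ and $u\ge2$. Almost surely,*

$$L_{u,t}(N)=t^{\,1-2\rho^{u-1}/\alpha+o(1)}$$

*as $t\to\infty$, uniformly over $N\ge t^{2\rho^{u-1}}$. This rate is attained by trimming the $t-1$ largest geos, running step 2 of the completion, and trimming the leftover geo if there is one.*

For $\alpha=1$ the exponent is $1-2^u$.

**How much trimming replaces a supergeo.** Matched pairs have exponent $-1-2/\alpha$. Suppose that $D=0$ and $N\ge\exp(C\rho^u)$. By Theorems 2 and 4, the least $t$ with $L_{2,t}(N)\le L_u(N)$ is

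$$\exp\Big(\Big(\frac{\alpha W}{\alpha+2}+o(1)\Big)\rho^u\Big)\qquad(u\to\infty).$$

**The per-geo heuristic.** One heuristic of Chen et al. (2023) allows a group of more than two geos only if it contains one of the $\beta$ largest. Removing those groups leaves matched pairs, so the loss is at least $L_{2,\beta u}(N)$. In the same range, the heuristic can therefore be optimal only if $\beta$ grows doubly exponentially in $u$.

## 5 Future work

- The distribution of $W$ is unknown. Our results are asymptotic and assume an exact Pareto law, so they give no numerical guarantee for a particular set of regions.
- With $p$ matching variables, the spacing heuristic suggests the base $1+\alpha/p$. We have not proved this.
- We study only the loss that the design optimizes. Noise between the pretest and test periods adds variance that is not modeled here.

## A Preliminaries

The points $x_k$ form a Poisson process on $(0,\infty)$ with intensity $\nu(dy)=\alpha y^{-\rho}dy$. In particular, $\nu([y,\infty))=y^{-\alpha}$. We use the Mecke formula (Last and Penrose, 2017, Chapter 4): the expected number of ordered $n$-tuples of distinct points in a measurable set $A\subseteq(0,\infty)^n$ is $\nu^{\otimes n}(A)$.

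Put $g(y):=y^\rho\log^2(1/y)$. This function is increasing for small $y$.

**Lemma 5 (Spacing).** *Almost surely $k^{1/\alpha}x_k\to1$. Moreover, for all small $y$ and all $n\ge1$, the $n$ largest geos below $y$ in the infinite sequence exceed $y-ng(y)$.*

*Proof.* The first claim is the law of large numbers. By Borel–Cantelli, $\Gamma_{k+1}-\Gamma_k\le2\log k$ for large $k$. The mean value theorem then gives

$$x_k-x_{k+1}\le(2/\alpha)\,x_k^\rho\log k<g(x_{k+1})$$

for large $k$. This proves the case $n=1$, and the general case follows by iteration. ∎

The next lemma adapts the classical argument of Kakeya (1914) on subsums of a series. Write $T_M:=\sum_{k>M}x_k$.

**Lemma 6 (Dichotomy).** *Almost surely one of the following holds:*

*(i) $d_M\le x_M$ for all large $M$, and $D=0$;*

*(ii) $\alpha<1$, $D>0$, and $d_M=D+T_M$ for all large $M$.*

*If $\alpha<1$, both cases have positive probability.*

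*Proof.* We always have $d_M-x_{M+1}\le d_{M+1}\le|d_M-x_{M+1}|$. Choose $M_0\ge3$, depending only on $(x_k)_{k\ge3}$, such that $x_{k+1}\ge x_k/2$ for all $k\ge M_0$. If $d_M\le x_M$ for some $M\ge M_0$, then $d_{M+1}\le x_{M+1}$, and (i) follows by induction.

Otherwise $d_{M+1}=d_M-x_{M+1}$ for all $M\ge M_0$. Then $\sum_kx_k<\infty$, so $\alpha<1$, and $d_M=D+T_M$ with $D\ge0$. If $D=0$ here, then $x_1$ equals one of countably many numbers determined by $(x_k)_{k\ge2}$. This has probability zero, because $x_1$ has a conditional density.

Now let $\alpha<1$. The conditional density of $x_1$ is positive on $(x_2,\infty)$. So with positive probability $x_1>T_1$, which forces $D>0$. Given $(x_k)_{k\ge3}$, the difference $x_1-x_2$ has positive density on $(0,\infty)$. With positive probability it lies within $x_{M_0}$ of $x_3+\dots+x_{M_0}$, which forces (i). ∎

This proves the existence of $D$ and the last sentence of Theorem 2.

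*Proof of Theorem 2(b).* Fix $M$ such that $d_n=D+T_n$ for all $n\ge M$. In any design, the groups that meet $\{1,\dots,M\}$ have at most $Mu$ members in total. Orient their optimal splits independently at random. The expected square of the resulting signed sum is at most the loss. Its absolute value is always at least

$$d_M-(x_{M+1}+\dots+x_{Mu})=D+T_{Mu}.$$

Hence $L_u(N)\ge(D+T_{Mu})^2$.

Conversely, choose $n\in\{u-1,u\}$ with $N-n$ even. Form one group from the $n$ largest geos and pair the rest consecutively. The differences within these pairs sum to at most $x_u$, so $L_u(N)\le(D+T_{u-1})^2+x_u^2$. By Lemma 5, $T_n$ has order $n^{1-1/\alpha}$, and both bounds follow. ∎

## B Lower bound

**Lemma 7.** *There is $c_0\in(0,1)$, depending only on $\alpha$, with the following property. Call a geo $\sigma$-lucky if it belongs to a group $G$ of the infinite sequence with*

$$d(G)<(c_0\sigma)^{\rho^{|G|-1}}.$$

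*For $0<\sigma\le\tau\le1$, the expected number of $\sigma$-lucky geos of size at least $\tau$ is at most $2\alpha\sigma\tau^{-\rho}$.*

*Proof.* Define thresholds

$$\tau_1=\sigma,\qquad \tau_{i+1}=4^{-i}\sigma\prod_{l=1}^i\Big(\frac{\tau_l}{2i}\Big)^\alpha.$$

Dividing consecutive terms gives

$$\frac{\tau_i^\rho}{4(2ei)^\alpha}\le\tau_{i+1}\le\frac{\tau_i}4.$$

Therefore $\tau_n\ge(c_0\sigma)^{\rho^{n-1}}$, where $\log(1/c_0):=\sum_{i\ge1}\rho^{-i}\log(4(2ei)^\alpha)$.

Let $y_0\ge\tau$ be lucky, and let $y_1>\dots>y_n$ be the other members of a group $G$ witnessing this. Put $R_l=d(G)+y_l+\dots+y_n$ for $1\le l\le n+1$. Then $R_1\ge y_0\ge\tau_1$ and $R_{n+1}<\tau_{n+1}$. Let $i\ge1$ be least with $R_{i+1}<\tau_{i+1}$. For $1\le l\le i$,

$$iy_l\ge y_l+\dots+y_i=R_l-R_{i+1}\ge\tau_l/2.$$

So, for some choice of signs,

$$y_0\ge\tau,\qquad y_l\ge\frac{\tau_l}{2i}\quad(1\le l\le i),\qquad|y_0\pm y_1\pm\dots\pm y_i|<\tau_{i+1}.$$

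Apply the Mecke formula, integrating over $y_0$ first. The expected number of such tuples is at most

$$2^i\cdot2\tau_{i+1}\,\alpha\tau^{-\rho}\prod_{l=1}^i\Big(\frac{2i}{\tau_l}\Big)^\alpha=2^{1-i}\alpha\sigma\tau^{-\rho}.$$

Summing over $i\ge1$ proves the lemma. ∎

Let $\sigma\to0$ and then $\tau\to0$. Almost surely there is some $\sigma>0$ for which geo 1 is not $\sigma$-lucky. Thus every group $G\ni1$ with $|G|\le u$ has $d(G)\ge\exp(-C\rho^u)$. In particular,

$$L_u(N)\ge\exp(-C\rho^u)\quad\text{for all }u,N\ge2.\tag{1}$$

## C Analysis of the algorithm

Let $\kappa:=\min(1,\alpha)/(3(4+\alpha))$.

**Lemma 8 (Completion).** *Almost surely the following holds for all large $H$ and $u$ and all $N\ge H^2$. Put $w=H^{-1/\alpha-1/2}$, and suppose that:*

- *the seeds have at most $H$ members in total;*
- *each seed has at most $u$ members and residual at most $w$;*
- *the $(2j-1)$-th and $2j$-th largest free geos differ by at most $w$, whenever both exist.*

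*Then no filling stops for lack of a helper, and the completion is a design with cap $u$. Moreover:*

*(a) A seed with initial residual $r$ has residual at most $6Hg(r)$ after its first helper, and at most $H^{-\kappa\rho^i}$ after $i\ge0$ helpers.*

*(b) Each opened group ends with residual at most $\max(H^{-\kappa\rho^{u-2}},2x_N)$. The total loss of the opened groups is at most $H^{-\kappa\rho^{u-2}}+Cx_N$.*

*Proof.* Assign the number $n=3(H+j)$ to the $j$-th opened group, and use $j=0$ for the seeds. We track the quantity $s:=n^{1/\alpha}r$, where $r$ is the group's current residual.

**Initial residuals.** We first show that every opened group starts with $r\le2w$. While all initial residuals are at most $w$, all helpers are smaller than $w$. So the free geos of size at least $w$ are opened in the pairs listed in the hypothesis, unless the listed partner of an opener $a$ has become a helper. In that case $a<2w$, and after this opening every free geo is smaller than $w$. Groups opened from geos smaller than $w$ start with $r<w$.

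There is also a second bound. The larger opener $a$ of the $j$-th group satisfies $a\le x_j$. Of the $2H+2$ geos following $a$, one has odd index and is not an original seed member. That geo is either free or has index above $N$. In both cases the second opener is at least as large. For large $j$, Lemma 5 therefore gives $r\le(2H+2)g(x_j)$.

If $j\le H^{1+\alpha/4}$, the first bound gives

$$s\le CH^{-1/4}\le Cn^{-1/(4+\alpha)}.$$

Otherwise the second bound gives

$$s\le CHj^{-1}\log^2j\le Cn^{-\alpha/(4+\alpha)}\log^2n.$$

Since $H$ is large, every group starts with $s\le n^{-2\kappa}$. Filling only decreases $s$.

**One step.** We show by induction over the run that each filling step finds a helper and divides the residual by at least 4. Given this for the earlier steps, successive helpers of a group differ by a factor of at least 3. So each group has at most one helper in $(r/2,r)$. Counting seed members, openers and helpers, this interval contains at most

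$$H+2j+(H/2+j)<n$$

geos that have already been placed.

Since $s\le n^{-2\kappa}$, we have $\log(1/r)\le C\log(1/s)$. As $s$ is small,

$$2ng(r)=2rs^\alpha\log^2(1/r)\le Crs^\alpha\log^2(1/s)\le r/4.$$

By Lemma 5, the $2n$ largest geos below $r$ exceed $r-2ng(r)>r/2>x_N$. Exactly $n$ of them have even index, so one of these is free. The new residual is thus less than $2ng(r)$. This completes the induction and proves the first bound in (a).

**Iteration.** Let $z_i$ be the value of $\log(1/s)$ after $i$ helpers. The last display gives

$$z_{i+1}\ge\rho z_i-2\log z_i-C\ge\rho z_i(1-z_i^{-1/2}).$$

Since $z_0$ is large, $z_{i+1}\ge\sqrt\rho\,z_i$ and $\sum_iz_i^{-1/2}\le1/2$. Hence $z_i\ge\rho^iz_0/2$. After $i$ helpers we therefore have $r\le s\le n^{-\kappa\rho^i}$, which finishes (a).

**The leftover geo.** Suppose that one geo remains after step 2. Some group has been opened, since many geos of odd index were free. Let $a$ be the larger opener of the last one. Every later geo with odd index at most $N$ is a seed member, the second opener, or the leftover. So $a$ has index at least $N-2H-5$, and $a\le2x_N$ because $N\ge H^2$. This group received no helper. After step 3 it has three members and residual at most $2x_N$.

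**Total loss.** The opened groups that reach $u$ members contribute at most

$$\sum_{j\ge1}(H+j)^{-2\kappa\rho^{u-2}}\le H^{-\kappa\rho^{u-2}},$$

since $u$ is large. The others stop with residual at most $2x_N$. Their initial residuals are the lengths of disjoint subintervals of $(0,x_1]$. Allowing for step 3, they contribute at most $2x_1x_N+4x_N^2$. This proves (b). ∎

*Proof of Theorem 3.* The lower bound in (a) is (1). For the upper bound, fix a large $M$. Then $d_M\le x_M$ by Lemma 6, and $d_M>0$ almost surely.

Consider the run from the seed $\{1,\dots,M\}$, with $u$ and $N$ large. By Lemma 5, its first helper leaves a residual below $2g(x_M)$. Consecutive free geos then also differ by at most $2g(x_M)$. Since $g(x_M)=M^{-1/\alpha-1+o(1)}$, the rest of the run satisfies the hypotheses of Lemma 8 with $H=M+1$. The loss is at most

$$H^{-2\kappa\rho^{u-H}}+H^{-\kappa\rho^{u-2}}+Cx_N\le\exp(-c\rho^u)+Cx_N.$$

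This proves (a). Part (b) follows by comparing this bound at cap $u+C'$ with (1).

In the same run, every residual is at most $\max(\exp(-c\rho^u),2x_N)$. This gives the upper bound in (c). The lower bound follows from $d(G)\ge\exp(-C\rho^u)$ for the group containing geo 1. ∎

## D Proof of the size law

To compare consecutive caps, we keep a few groups of an optimal design and rebuild the rest greedily. The groups that we keep might leave a large geo with no close neighbor. A parity argument prevents this.

**Lemma 9 (Transfer).** *Almost surely on $D=0$, for all large $u$, all $N,N'\ge u^C$ and $i\in\{0,1\}$,*

$$L_{u+i}(N')\le e^{Cu}\big(L_u(N)^{\rho^i}+x_{N'}\big).$$

*Proof.* Write $L=L_u(N)$, and set

$$m=\lceil u^{2+2/\alpha}\rceil,\qquad H=2mu,\qquad w=H^{-1/\alpha-1/2},\qquad\bar r=L^{1/2}+ux_{N'}.$$

For large $u$ we have $w<x_m\le mw$, since $x_m\sim m^{-1/\alpha}$ and $m^{1+1/\alpha}w\ge c\sqrt u$. By Theorem 3(a), a large enough exponent in $N,N'\ge u^C$ ensures that $\bar r<w$, $x_N<w$ and $N'\ge H^2$.

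**Choosing the seeds.** Take an optimal design for $(u,N)$. Keep the at most $m$ groups that meet $\{1,\dots,m\}$. Divide $(w,mw]$ into the $m-1$ cells $(lw,(l+1)w]$. To each remaining group, assign the vector in $\mathbb F_2^{m-1}$ that records the parity of its number of members in each cell.

The sum of these vectors lies in their span. It is therefore the sum of at most $m-1$ of them, all nonzero. Keep the corresponding groups too, and dissolve all other groups. The dissolved geos are all smaller than $mw$, and each cell contains an even number of them.

Delete all geos with index above $N'$ from the kept groups, and use the results as seeds on $\{1,\dots,N'\}$. They have at most $H$ members in total, and each has residual at most $\bar r<w$. Each contains a geo larger than $w$, so both of its sides are nonempty.

The free geos larger than $w$ are exactly the dissolved geos larger than $w$. Hence the $(2j-1)$-th and $2j$-th largest free geos lie in the same cell or are both at most $w$. Lemma 8 applies with cap $u+i$.

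**The resulting loss.** The opened groups contribute at most $H^{-\kappa\rho^{u-2}}+Cx_{N'}$. Since $H\to\infty$ with $u$, inequality (1) shows that the first term is at most $L^\rho\le L^{\rho^i}$ for large $u$.

If $i=0$, the seeds contribute at most $2m\bar r^2\le e^{Cu}(L+x_{N'})$.

If $i=1$, each seed has room for a helper. Its final residual is at most $\max(6Hg(\bar r),2x_{N'})$. By (1), $\log(1/\bar r)\le C\rho^u$, so

$$g(\bar r)^2\le e^{Cu}\bar r^{2\rho}\le e^{Cu}(L^\rho+x_{N'}).$$

Since $m$ and $H$ are bounded by powers of $u$, the claim follows. ∎

*Proof of Theorem 2(a).* Let $\Lambda_u=\liminf_NL_u(N)$ and $W_u=\rho^{-u}\log(1/\Lambda_u)$. By Theorem 3(a), $c\le W_u\le C$ for large $u$.

Lemma 9 with $i=1$ gives $\Lambda_{u+1}\le e^{Cu}\Lambda_u^\rho$, that is,

$$W_{u+1}\ge W_u-Cu\rho^{-u-1}.$$

A bounded sequence whose decreases are summable converges. So $W_u\to W$ for some $W\in(0,\infty)$.

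Now apply Lemma 9 with $i=0$ twice, letting one sample size tend to infinity each time. For $N\ge u^C$ this gives

$$e^{-Cu}\Lambda_u\le L_u(N)\le e^{Cu}(\Lambda_u+x_N).$$

If $N\ge\exp(C\rho^u)$ with $C$ large enough, then $x_N\le\Lambda_u$. Hence $\log(1/L_u(N))=W_u\rho^u+O(u)$, uniformly in such $N$. ∎

## E Proof of the trimming law

In this section $\epsilon>0$ is fixed and small, and constants may also depend on $u$ and $\epsilon$.

**Lower bound.** Let $t$ be a power of two. Apply Lemma 7 with $\tau=(3t)^{-1/\alpha}$ and $\sigma=\tau t^{-\epsilon}$. The expected number of lucky geos of size at least $\tau$ is at most $6\alpha t^{1-\epsilon}$. By Markov's inequality and Borel–Cantelli, there are fewer than $t/2$ of them for all large powers of two.

For large $t$, the $2t$ largest geos have size at least $\tau$. If $N\ge2t$, at least $t/2$ of them are neither trimmed nor lucky. These lie in at least $t/(2u)$ groups, so

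$$L_{u,t}(N)\ge\frac t{2u}(c_0\sigma)^{2\rho^{u-1}}\ge ct^{\,1-2\rho^{u-1}(1/\alpha+\epsilon)}.$$

By monotonicity in $t$, the final bound holds for all large $t$ and all $N\ge4t$.

**Residuals do not cluster.** Lemma 8 allows every earlier group to compete for the same helper. That estimate would lose the exact exponent, so we show that only boundedly many groups compete.

Put $\theta=\rho-\epsilon$. Since $\rho^2>2\rho-1$, we may assume that

$$\theta>\max(1,\alpha),\qquad(2\rho-1)/\theta\le\theta-\epsilon.$$

A *chain* is a tuple $(y_0,\dots,y_i)$ of distinct geos of the infinite sequence, with $1\le i<u$ and $y_0\le1$, such that the numbers $r_0=y_0$ and $r_l=r_{l-1}-y_l$ satisfy

$$0<r_l\le r_{l-1}^\theta/2\qquad(1\le l\le i).$$

We say that it *ends at* $r_i$. Note that $y_l\ge r_{l-1}/2$.

By the Mecke formula, the endpoints of chains with $i=l$ have an intensity $f_l$ on $(0,1]$ that satisfies

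$$f_l(r)\le\int_{r^{1/\theta}}^1f_{l-1}(s)\,\alpha(s/2)^{-\rho}\,ds,\qquad f_0(r):=\alpha r^{-\rho}.$$

If $f_{l-1}(s)\le Cs^{-\rho}$, then

$$f_l(r)\le Cr^{-(2\rho-1)/\theta}\le Cr^{-\theta+\epsilon}\le Cr^{-\rho}.$$

By induction, $f_l(r)\le Cr^{-\theta+\epsilon}$ for $1\le l<u$, with deterministic $C$.

Let $y=2^{-k}$ be small. There are $O(y^{-\alpha})$ fixed subintervals of $[y/2,4y]$, each of length $O(y^\theta)$, such that every interval $[r-(2r)^\theta,r+(2r)^\theta]$ with $r\in[y,2y]$ lies in one of them. The expected number of chains ending in a given subinterval is $O(y^\epsilon)$. By the Mecke formula, the expected number of $q$-tuples of pairwise disjoint such chains is $O(y^{q\epsilon})$. Fix an integer $q>\alpha/\epsilon$. Borel–Cantelli gives, almost surely:

$$\text{for small }r,\text{ no }q\text{ disjoint chains end within }(2r)^\theta\text{ of }r.\tag{2}$$

**Upper bound.** Run the procedure in Theorem 4 with $t$ large. We show by induction that every filling step finds a helper, and that every group, listed in order of arrival, is a chain at all times.

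Suppose that a group is opened with larger opener $a\le x_t$. One of the next two geos has odd index and has not been used. By Lemma 5, the residual is at most $2g(a)\le a^\theta/2$.

Now consider a filling step at residual $r>2x_N$, and let $I=(r-r^\theta/2,r)$. Every trimmed geo and every opener so far has size at least $a/2\ge r$. So any used geo $h\in I$ is a helper. It was added to a chain ending at some $r'$ with $h<r'\le h+(r')^\theta/2$. Hence $r'\le2h<2r$ and $|r'-r|\le(2r)^\theta$.

Chains from different groups are disjoint, so (2) shows that $I$ contains at most $qu$ used geos. Since $r$ is small, $2(qu+1)g(r)\le r^\theta/2$. By Lemma 5, $I$ contains at least $qu+1$ geos of even index, and all of them exceed $r/2>x_N$. One is free, so the new residual is below $r^\theta/2$. This completes the induction.

The group with larger opener $a$ therefore ends with residual at most $\max(a^{\theta^{u-1}},2x_N)$. As in Lemma 8, the groups with final residual at most $2x_N$ contribute at most $2x_1x_N$. For $N\ge t^{2\rho^{u-1}}$, the loss is thus at most

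$$\sum_{k\ge t}x_k^{2\theta^{u-1}}+2x_1x_N\le Ct^{\,1-2\theta^{u-1}/\alpha}.$$

The procedure does not depend on $\epsilon$. Letting $\epsilon\to0$ along a sequence in both bounds proves Theorem 4. ∎
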